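# How many disclosure dates does an informed broker need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergault, Cardaliaguet and Yan proved that, under small permanent impact, a broker who alone knows the drift of an asset should disclose it to a continuum of traders at a single deterministic date. We determine how far this extends to several copies of their market, linked only through drifts that depend on $r$ private factors. For Gaussian factors, $r(r+1)/2$ deterministic dates always suffice, and we construct markets in which fewer do not. With $k$ dates and Gaussian factors, the broker keeps at least the fraction $(1+\sqrt{r/k})^{-2}$ of the value of his information, and this is sharp when $r$ and $k$ grow proportionally. For general laws, already with two factors, no fixed number of dates guarantees a positive fraction. These worst cases range over markets with arbitrarily many assets. We also give a two-asset market in which some Gaussian drift requires three dates, while for a Baire-generic law no finite set of dates is optimal.

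**Keywords:** externalization, mean field games, Stackelberg equilibrium, information disclosure, lower bounds.

## 1 Introduction

A broker who hedges in view of his clients cannot act on private information without passing it on. Once informed, the clients change their orders, and this changes both his fees and the inventory he must carry. When he deals in several assets, the best moment to act differs from one asset to another. If the drifts are correlated, however, a hedge in one asset also informs the clients about the others.

Games between brokers and informed clients were studied by Cartea and Sánchez-Betancourt [5] and by Bergault and Sánchez-Betancourt [4]. Bergault, Cardaliaguet and Rainer [2] considered Stackelberg mean field games in which the leader holds the information. In that framework, Bergault, Cardaliaguet and Yan [3] solved the problem of a broker who knows the drift of one asset. Their Theorem 4.3 gives a deterministic critical time before which he reveals nothing and at which he reveals everything, whatever the law of the drift. Gu and Zhang [9] discuss this model within a general theory of information controls.

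The problem is also one of Bayesian persuasion in the sense of Kamenica and Gentzkow [11]. For Gaussian states and quadratic payoffs, Tamura [18] reduced static persuasion to a semidefinite program, and Sayin, Akyol and Başar [15] did the same for several stages. We use their idea in Lemma 5.2. In those works the stages are given, whereas we ask how many are needed.

The constraints of this program also describe quantum measurements. In complex dimension $r$, an extremal measurement has at most $r^2$ outcomes, and this number occurs (see Davies [8] and D'Ariano, Lo Presti and Perinotti [6]). Our count $r(r+1)/2$ is the real analogue. Kotowski and Oszmaniec [12] showed that measurements with $r+1$ outcomes simulate any measurement with success probability $1/8$. Singal, Maciejewski and Oszmaniec [16] had observed values near $1/4$ numerically for random measurements. Our guarantee for $k$ dates uses the barrier argument of Batson, Spielman and Srivastava [1], whose sharpness for online sparsification was shown by Srivastava and Trevisan [17].

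We place finitely many copies of the market of [3] side by side, with no cross-impact and no joint inventory penalty. Our main construction shows that, when the number of assets is unrestricted, these markets approximate every disclosure problem with a continuous quadratic gain that vanishes at the horizon. For Gaussian factors, we deduce the exact worst-case number of dates and the sharp asymptotic cost of using fewer. For other laws, rare large drifts can make a prescribed number of dates almost worthless. Thus the critical time of [3], and the fact that it works for every law, both depend on the private information being one-dimensional.

Section 2 describes the model and summarizes the results. Section 3 reduces the game to a disclosure problem, and Section 4 identifies the disclosure problems that markets approximate. Sections 5 and 6 treat Gaussian and general laws. Section 7 gives the example with two assets.

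## 2 Mathematical Model and Main Results

### 2.1 Assets and Factors

Fix a horizon $T>0$. An *asset* is a copy of the model of [3]. Its price, the inventory of a representative trader and the inventory of the broker follow
$$dS_t=(b\bar\nu_t+\mu)\,dt+\sigma\,dW_t,\qquad dQ_t=\nu_t\,dt,\qquad dQ^B_t=(\nu^B_t-\bar\nu_t)\,dt .$$
Here $\nu$ is the trader's rate, $\bar\nu$ is the mean rate of the traders, and $\nu^B$ is the broker's hedging rate. The asset has execution costs $\eta,\eta^B$, terminal penalties $a,a^B$, running penalties $\phi,\phi^B$ and permanent impact $b$.

These parameters are positive, and we assume $bT<\eta$. This follows from the smallness condition of [3, Remark 4.2]. In our examples $b$ is chosen last and may be arbitrarily small, so they satisfy that condition too. As in [3], no order is imposed between $\eta$ and $\eta^B$. Our examples use assets with $\eta^B>\eta$.

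A *market with $r$ factors* consists of finitely many assets $i=1,\dots,d$, each with its own parameters, and with drifts
$$\mu^i=\mathbb E[\mu^i]+\ell_i\cdot Z .$$
The loadings $\ell_i$ span $\mathbb R^r$. The vector $Z$ is centred and square integrable, has law $\pi$, and is known only to the broker. The trader's vector $Q_0$ of initial inventories is square integrable, and the broker's is deterministic.

### 2.2 Objectives of the Players

The broker commits to a square integrable $\mathbb R^d$-valued process $\nu^B$. It may depend on $Z$ and on private randomization, for which he may enlarge the probability space. The pair $(Z,\nu^B)$ is independent of $Q_0$. Let $(\mathcal F_t)$ be the completed right-continuous filtration generated by $\int_0^t\nu^B_s\,ds$. As in [3], this is the traders' only source of information on the drifts.

The trader chooses a square integrable rate, progressive for $\mathcal F_t\vee\sigma(Q_0)$, to maximize the sum over the assets of
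$$\mathbb E\Big[\int_0^T\big(Q_t(b\bar\nu_t+\mu)-\eta\nu_t^2-\phi Q_t^2\big)dt-aQ_T^2\Big].\tag{2.1}$$
In equilibrium, $\bar\nu_t=\mathbb E[\nu_t\mid\mathcal F_t]$. The broker receives the sum over the assets of
$$\mathbb E\Big[\int_0^T\big(Q^B_t(b\bar\nu_t+\mu)+\eta\nu_t^2-\eta^B(\nu^B_t)^2-\phi^B(Q^B_t)^2\big)dt-a^B(Q^B_T)^2\Big].\tag{2.2}$$
Up to additive constants, these are the objectives of [3].

**Definition 2.1.** A control *uses at most $k$ dates* if the martingale $Z_t=\mathbb E[Z\mid\mathcal F_t]$, started from $Z_{0-}=0$, is constant except for jumps in a deterministic set of at most $k$ times.

The *value of information* $V$ is the supremum of the broker's payoff, minus his best payoff among deterministic controls. We define $V_k$ in the same way, with the supremum restricted to controls that use at most $k$ dates. Finally,
$$\rho(r,k)=\inf V_k/V ,$$
where the infimum runs over markets with $Z\sim\mathcal N(0,I_r)$ and $V>0$.

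### 2.3 Main Results

In this notation, [3] proves $V_1=V$ for one asset. The following summarizes Theorems 5.1, 6.1 and 7.1.

**Result 1.** *For Gaussian factors, $\rho(r,k)=1$ if and only if $k\ge r(r+1)/2$. Moreover $\rho(r,k)\ge(1+\sqrt{r/k})^{-2}$, with asymptotic equality when $r$ and $k$ grow proportionally. In particular, $\rho(r,r)\to1/4$.*

*For every $k$, the infimum of $V_k/V$ over two-factor markets with arbitrary laws is zero. In each fixed market, $V-V_k=O(k^{-2})$, and this rate cannot be improved even with two assets.*

## 3 From the Stackelberg Game to a Disclosure Problem

### 3.1 Equilibrium for a Given Filtration

This subsection concerns one asset. Lemma 3.1 is essentially the computation of [3, Section 4], which we derive in the form needed later.

The response to a unit drift announced at time $s$ is the solution $(q^s,x^s,u^s)$ on $[s,T]$ of
$$\begin{aligned}
&2\eta\ddot q+b\dot q-2\phi q+1=0,&& q(s)=0,\quad \eta\dot q(T)+aq(T)=0,\\
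&\dot x=u-\dot q,\quad 2\eta^B\dot u+b\dot q-2\phi^Bx+1=0,&& x(s)=0,\quad \eta^Bu(T)+a^Bx(T)=0 .
\end{aligned}\tag{3.1}$$
For the homogeneous system, multiplying the first equation by $q$ gives
$$2\eta\int\dot q^2+2\phi\int q^2+2aq(T)^2=b\int q\dot q\le bT\int\dot q^2 .$$
Hence $q=0$, and then likewise $x=0$. By Cramer's rule, (3.1) has a unique solution, analytic in $(s,t)$ and in the parameters. This remains true when some of $b,\phi,\phi^B$ vanish.

The system is autonomous. Writing it on $[0,\tau]$, with $\tau=T-s$, we define the *gain curve*
$$\gamma(\tau)=\eta\int_0^\tau\dot q^2+\max_{x(0)=0}\Big\{\int_0^\tau\big(x(1+b\dot q)-\eta^B(\dot x+\dot q)^2-\phi^Bx^2\big)-a^Bx(\tau)^2\Big\}.\tag{3.2}$$
The second line of (3.1) is the optimality condition of this strictly concave maximization. Thus $\gamma$ is analytic and $\gamma(0)=0$. When $b=0$, it is defined for all $\tau\ge0$.

**Lemma 3.1.** *Let $(\mathcal F_t)$ be any filtration satisfying the usual conditions, with $\mathcal F_T\vee\sigma(\mu)$ independent of $Q_0$. Put $\mu_t=\mathbb E[\mu\mid\mathcal F_t]$ and $\mu_{0-}=\mathbb E[\mu]$. The traders have a unique equilibrium. The maximum of (2.2) over $(\mathcal F_t)$-progressive hedging rates is*
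$$H^\circ+\int_{[0,T]}\gamma(T-s)\,d\operatorname{Var}(\mu_s),$$
*and it is attained by*
$$\nu^B_t=\nu^{B,\circ}_t+\int_{[0,t]}u^s(t)\,d\mu_s .\tag{3.3}$$
*The superscript $\circ$ refers to the value and the solution for the trivial filtration.*

*Proof.* Both objectives are strictly concave in the player's own rate. The necessary and sufficient conditions for optimality are
$$\begin{aligned}
2\eta\nu_t&=\mathbb E\Big[\int_t^T(b\bar\nu_s+\mu_s-2\phi Q_s)\,ds-2aQ_T\,\Big|\,\mathcal F_t\vee\sigma(Q_0)\Big],\\
2\eta^B\nu^B_t&=\mathbb E\Big[\int_t^T(b\bar\nu_s+\mu_s-2\phi^B Q^B_s)\,ds-2a^BQ^B_T\,\Big|\,\mathcal F_t\Big].
\end{aligned}\tag{3.4}$$
Let $\delta\nu$ be the difference of two equilibria. Testing the first condition against $\delta\nu$ gives, in $L^2(dt\otimes\mathbb P)$,
$$2\eta\|\delta\nu\|^2\le b\,\|\delta\bar\nu\|\,\|\delta Q\|\le bT\|\delta\nu\|^2 .$$
This proves uniqueness. For the trivial filtration, separate $Q$ into its mean and its deviation from the mean. Conditions (3.4) become boundary value problems of type (3.1), with $b=0$ for the deviation, so a solution exists.

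In general, set
$$(Q,\nu,Q^B,\nu^B)_t=(Q,\nu,Q^B,\nu^B)^\circ_t+\int_{[0,t]}(q^s,\dot q^s,x^s,u^s)(t)\,d\mu_s .$$
For a smooth kernel $f$, the process $\int_{[0,t]}f(s,t)\,d\mu_s$ has differential
$$\Big(\int_{[0,t]}\partial_tf(s,t)\,d\mu_s\Big)dt+f(t,t)\,d\mu_t .$$
Since $q^t(t)=x^t(t)=0$, the inventory equations hold. By (3.1), the process $2\eta\nu_t+\int_0^t(b\bar\nu_s+\mu_s-2\phi Q_s)\,ds$ is a martingale for the trader, and $\eta\nu_T+aQ_T=0$. This is the first condition in (3.4). The second follows in the same way.

Now substitute into (2.2). The stochastic integrals are centred and independent of $Q_0$, so their products with the $\circ$ terms have mean zero. By Itô's isometry and Fubini's theorem, the terms quadratic in these integrals add up to $\int\gamma(T-s)\,d\operatorname{Var}(\mu_s)$. ∎

### 3.2 The Problem of the Informed Broker

Let $\mathcal C_r$ be the space of continuous maps $G$ from $[0,T]$ to the symmetric $r\times r$ matrices such that $G(T)=0$. We write $\|G\|_\infty$ for the supremum of the operator norm. The *gain matrix* of a market is
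$$G(t)=\sum_{i=1}^d\gamma_i(T-t)\,\ell_i\ell_i^\top\in\mathcal C_r .$$

A *scheme* consists of dates $t_1<\dots<t_k$ in $[0,T]$ and $\sigma$-fields $\mathcal G_1\subset\dots\subset\mathcal G_k$, on any probability space carrying $Z\sim\pi$. Let $\mathcal G_0$ be trivial, and put $\Delta_jX=\mathbb E[X\mid\mathcal G_j]-\mathbb E[X\mid\mathcal G_{j-1}]$. The *gain* of the scheme is
$$\sum_j\mathbb E\big[(\Delta_jZ)^\top G(t_j)\,\Delta_jZ\big].$$
For any $G\in\mathcal C_r$, let $v_k(G,\pi)$ be the supremum of the gain over schemes with at most $k$ dates, and let $v=\sup_kv_k$.

The $\Delta_j$ are mutually orthogonal projections in $L^2$. Write $\|\pi\|^2=\mathbb E|Z|^2$, and let $\mathcal W_2$ be the Wasserstein distance. Then
$$\begin{aligned}
|v_k(G,\pi)-v_k(\tilde G,\pi)|&\le\|G-\tilde G\|_\infty\|\pi\|^2,\\
|v_k(G,\pi)-v_k(G,\tilde\pi)|&\le\|G\|_\infty(\|\pi\|+\|\tilde\pi\|)\,\mathcal W_2(\pi,\tilde\pi).
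\end{aligned}\tag{3.5}$$
For the second bound, keep the scheme, couple $\tilde Z\sim\tilde\pi$ optimally with $Z$ on an extension, and apply the Cauchy–Schwarz inequality to $\sum_j\mathbb E[\Delta_j(Z-\tilde Z)^\top G(t_j)\Delta_j(Z+\tilde Z)]$. Both bounds pass to $v$.

**Proposition 3.2.** *In every market, $V_k=v_k(G,\pi)$ and $V=v(G,\pi)$. The gain of every scheme is achieved by a control that uses no more dates than the scheme.*

*Proof.* Fix a control and put $\Sigma_t=\mathbb E[Z_tZ_t^\top]$. Given its filtration, the problems separate across assets. By Lemma 3.1, its payoff exceeds the best deterministic payoff by at most
$$\int_{[0,T]}\operatorname{tr}\big(G(t)\,d\Sigma_t\big).\tag{3.6}$$
If the control uses at most $k$ dates, (3.6) is the gain of a scheme with at most $k$ dates. In general, (3.6) is a limit of Riemann–Stieltjes sums, each of which is the gain of a scheme. Hence $V_k\le v_k$ and $V\le v$.

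Conversely, take a scheme. We may drop the date $T$, since $G(T)=0$. The filtration generated by the step process $\sum_{t_j\le t}\Delta_jZ$ gives the same increments. Apply Lemma 3.1 to this filtration. The hedge (3.3) becomes
$$\nu^{B,i}_t=\nu^{B,i,\circ}_t+\sum_{t_j\le t}u_i^{t_j}(t)\,\ell_i\cdot\Delta_jZ .$$
It remains to check that this hedge generates the filtration.

Suppose that $u^s\equiv0$ for some $s<T$. Then $x=-q$ and $b\dot q+2\phi^Bq+1=0$. Together with $q(s)=0$, this forces $q(T)<0$, contradicting the terminal condition $x(T)=0$. By analyticity, $u^s$ therefore vanishes identically on no interval.

By induction on $j$, the hedge on any interval $[0,t_j+\varepsilon]$ thus determines each $\ell_i\cdot\Delta_jZ$. Since the loadings span $\mathbb R^r$, it determines $\Delta_jZ$. ∎

For $r=1$, we have $v=v_1=\|\pi\|^2\max_tG(t)$, which recovers the critical time of [3].

## 4 Markets with a Prescribed Gain Matrix

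**Theorem 4.1.** *The gain matrices of markets with $r$ factors are dense in $\mathcal C_r$. The permanent impacts may be taken arbitrarily small once the other parameters are fixed.*

*Proof.* Let $\mathcal K$ be the closed convex cone in $\{f\in C([0,T]):f(0)=0\}$ generated by the gain curves with $b=0$ and all other parameters positive.

(i) We first let the broker become very averse to inventory. For $b=0$, expand the square in (3.2) and integrate $\dot x\dot q$ by parts. This gives $\gamma=(\eta-\eta^B)\int_0^\tau\dot q^2+R$, where
$$R=\max_{x(0)=0}\Big\{\int_0^\tau\big(x(1+2\eta^B\ddot q)-\eta^B\dot x^2-\phi^Bx^2\big)-2\eta^B\dot q(\tau)x(\tau)-a^Bx(\tau)^2\Big\}.$$
Testing $x=0$ and maximizing pointwise, we obtain
$$0\le R\le\frac1{4\phi^B}\int_0^\tau(1+2\eta^B\ddot q)^2+\frac{(\eta^B\dot q(\tau))^2}{a^B}.$$
Since $q$ does not depend on $(a^B,\phi^B)$, the remainder tends to zero uniformly in $\tau\le T$ as $a^B,\phi^B\to\infty$.

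(ii) For $\kappa>0$, take $\eta=1/2$, $a=\kappa/2$ and $\phi=\kappa^2/2$. Then
$$\kappa\,\dot q(t)=\big(1-\tfrac12e^{-\kappa\tau}\big)e^{-\kappa t}-\tfrac12e^{-\kappa(\tau-t)},\qquad\int_0^\tau\dot q^2=\kappa^{-3}h(\kappa\tau),$$
where
$$h(z)=\tfrac58-(\tfrac12+z)e^{-z}-\tfrac12(1-z)e^{-2z}+\tfrac12e^{-3z}-\tfrac18e^{-4z}.$$
Choosing $\eta^B=1/4$ or $3/4$ in (i) shows that $\mathcal K$ contains both $h(\kappa\,\cdot)$ and $-h(\kappa\,\cdot)$. Hence $\mathcal K$ contains the closed linear span of these functions.

(iii) Let $m$ be a finite signed measure on $(0,T]$ that annihilates this span. The entire function $\kappa\mapsto\int h(\kappa\tau)\,m(d\tau)$ vanishes for $\kappa>0$, so $h^{(n)}(0)\int\tau^n\,dm=0$ for all $n$. Now
$$h^{(n)}(0)=-\tfrac18(-4)^n+O(3^n)$$
is nonzero for $n\ge n_0$. All moments of $\tau^{n_0}m$ therefore vanish, and $m=0$. By the Hahn–Banach theorem, $\mathcal K$ is the whole space.

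(iv) Choose a basis of the symmetric matrices made of matrices $y_jy_j^\top$. Any $G\in\mathcal C_r$ can be written $\sum_jf_j(T-t)\,y_jy_j^\top$ with $f_j(0)=0$. Approximate each $f_j$ by a finite sum $\sum_lc_{jl}\gamma_{jl}$ with $c_{jl}>0$, and give the corresponding asset the loading $\sqrt{c_{jl}}\,y_j$. If necessary, add assets with small loadings so that the loadings span $\mathbb R^r$. By continuity in $b$, the approximation persists for all sufficiently small positive impacts. ∎

## 5 Disclosure with Gaussian Factors

### 5.1 Statement of the Main Result

**Theorem 5.1.** *Let $Z\sim\mathcal N(0,I_r)$ and $k\ge1$.*

*(i) Every market has an optimal control that uses at most $r(r+1)/2$ dates. If $k<r(r+1)/2$, then*
$$\rho(r,k)\le1-\frac{r(r+1)-2k}{r(2k+r+1)}<1 .$$

*(ii) We have $\rho(r,k)\ge(1+\sqrt{r/k})^{-2}$. If $r\to\infty$ and $k/r\to\alpha\in(0,\infty)$, then*
$$\rho(r,k)\to(1+\alpha^{-1/2})^{-2}.$$

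The proof rests on four lemmas. For nonzero vectors $y_1,\dots,y_n\in\mathbb R^r$, put
$$\Theta_k=\max\Big\{\sum_jw_j:\ w\ge0,\ |\operatorname{supp}w|\le k,\ \sum_jw_jy_jy_j^\top\preceq I\Big\}.$$

**Lemma 5.2.** *If $\pi=\mathcal N(0,\Sigma)$, then*
$$v_k(G,\pi)=\max\Big\{\sum_{j=1}^k\operatorname{tr}(G(t_j)M_j):\ t_j\in[0,T],\ M_j\succeq0,\ \sum_jM_j\preceq\Sigma\Big\}.\tag{5.1}$$

**Lemma 5.3.** *Let $y$ be a random vector with finitely many values in $\mathbb R^r\setminus\{0\}$ and with $\mathbb E[yy^\top]\preceq I$. There are values $y_1,\dots,y_k$ of $y$, possibly repeated, such that $\sum_jy_jy_j^\top\preceq(\sqrt r+\sqrt k)^2I$.*

**Lemma 5.4.** *For any nonzero $y_1,\dots,y_n\in\mathbb R^r$, we have $\rho(r,k)\le\Theta_k/\Theta_n$.*

**Lemma 5.5.** *Let $k/r\to\alpha\in(0,\infty)$ and $\varepsilon>0$. For large $r$, there are vectors with $\Theta_k/\Theta_n\le(1+\alpha^{-1/2})^{-2}+\varepsilon$.*

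*Proof of Theorem 5.1.* (i) Put $n=r(r+1)/2$. Split any feasible family in (5.1) into rank-one terms $w_lz_lz_l^\top$ with $|z_l|=1$, each keeping its date. The nonnegative weights that leave $\sum_lw_lz_lz_l^\top$ unchanged form a compact polytope defined by $n$ linear equations. The gain is linear in the weights, so it is maximal at a vertex, where at most $n$ weights are nonzero. Hence $v=v_n$, and Proposition 3.2 provides an optimal control.

To bound $\rho$, identify $\mathbb R^r$ with the vectors of $\mathbb R^{r+1}$ whose coordinates sum to zero. Take the $n$ unit vectors $y_{ij}=(e_i-e_j)/\sqrt2$, $i<j$. On this space $\sum y_{ij}y_{ij}^\top=\frac{r+1}2I$, so $\Theta_n\ge r$.

Let $w$ be feasible for $\Theta_k$, and view $A=\sum w_{ij}y_{ij}y_{ij}^\top$ as a matrix of size $r+1$. Its rows sum to zero, and $A^2\preceq A$. Let $d_i$ be the number of nonzero off-diagonal entries in row $i$. If $d_i\ge1$, the Cauchy–Schwarz inequality gives
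$$A_{ii}\ge\sum_jA_{ij}^2\ge A_{ii}^2\,(1+1/d_i).$$
Thus $A_{ii}\le d_i/(d_i+1)$, which also holds when $d_i=0$. Since $\sum_id_i\le2k$, concavity yields
$$\sum w_{ij}=\operatorname{tr}A\le\frac{2k(r+1)}{2k+r+1}.$$
Lemma 5.4 gives the stated bound.

(ii) Assume $v>0$. Write an optimizer as a family of rank-one terms $z_lz_l^\top$ with dates $t_l$ and gains $c_l=z_l^\top G(t_l)z_l$. We may discard the terms with $c_l\le0$.

Let $y$ equal $\sqrt{v/c_l}\,z_l$ with probability $c_l/v$. Then $\mathbb E[yy^\top]\preceq I$, and each value of $y$ satisfies $y^\top G(t_l)y=v$ at its own date. With the vectors of Lemma 5.3, the matrices $y_jy_j^\top/(\sqrt r+\sqrt k)^2$ are feasible in (5.1). Their gain is
$$\frac{kv}{(\sqrt r+\sqrt k)^2}=(1+\sqrt{r/k})^{-2}\,v .$$
The matching asymptotic bound follows from Lemmas 5.4 and 5.5. ∎

**Remark 5.6.** An exact announcement of prescribed linear combinations of $Z$ lowers the rank of the conditional covariance whenever it is informative. Such announcements therefore use at most $r$ dates. In some markets they are strictly suboptimal as soon as $r\ge2$, and for large $r$ they can be limited to a fraction $1/4+o(1)$ of the value. In particular, the description of optimizers by projections stated in [15, Theorem 4] for a state with nondegenerate noise does not carry over to a constant state.

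### 5.2 Proofs of Lemmas 5.2 to 5.5

*Proof of Lemma 5.2.* The covariances $M_j$ of the increments of a scheme satisfy the constraints. Conversely, given a feasible family, order the dates and merge equal ones. Take independent centred Gaussian vectors $X_1,\dots,X_{k+1}$ with covariances $M_1,\dots,M_k$ and $\Sigma-\sum_jM_j$. Their sum $Z$ has law $\pi$, and $\mathcal G_j=\sigma(X_1,\dots,X_j)$ gives $\Delta_jZ=X_j$. The broker obtains these vectors by sampling them conditionally on $Z$. The maximum exists by compactness. ∎

*Proof of Lemma 5.3.* This is the upper barrier argument of [1]. Put $\varepsilon=\sqrt r/(\sqrt r+\sqrt k)$ and $\delta=1/(1-\varepsilon)$. We maintain
$$A\prec uI,\qquad\operatorname{tr}(uI-A)^{-1}\le\varepsilon,$$
starting from $A=0$ and $u=r/\varepsilon$.

Let $R=((u+\delta)I-A)^{-1}$ and $D=\operatorname{tr}(uI-A)^{-1}-\operatorname{tr}R$. Diagonalizing $A$ shows that $D\ge\delta\operatorname{tr}R^2$. Hence
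$$\mathbb E\big[y^\top R^2y/D+y^\top Ry\big]\le1/\delta+\varepsilon=1 .$$
Choose a value $y$ for which the bracket is at most one. Then $y^\top Ry<1$, so $A+yy^\top\prec(u+\delta)I$. By the Sherman–Morrison formula,
$$\operatorname{tr}\big((u+\delta)I-A-yy^\top\big)^{-1}=\operatorname{tr}R+\frac{y^\top R^2y}{1-y^\top Ry}\le\operatorname{tr}R+D\le\varepsilon .$$
Replace $(A,u)$ by $(A+yy^\top,u+\delta)$. After $k$ steps, $u=r/\varepsilon+k\delta=(\sqrt r+\sqrt k)^2$. ∎

*Proof of Lemma 5.4.* Choose continuous functions $\chi_1,\dots,\chi_n\ge0$, each with maximum one, whose supports are disjoint and contained in $[0,T)$. Let $P_j$ be the orthogonal projection onto $y_j^\perp$. For $L>0$, set
$$G^L(t)=\sum_j\chi_j(t)\,G_j^L,\qquad G_j^L=|y_j|^{-4}y_jy_j^\top-LP_j .\tag{5.2}$$
Placing $w_jy_jy_j^\top$ at a maximum point of $\chi_j$ earns $w_j$. Hence $v(G^L,\pi)\ge\Theta_n$.

Take an optimizer for $v_k(G^L,\pi)$ and discard the terms with nonpositive gain. Move each remaining date to a fixed maximum point of its function $\chi_j$, and merge equal dates. This does not lower the gain. We obtain matrices $M_j^L\succeq0$, at most $k$ of them nonzero, with
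$$\sum_jM_j^L\preceq I,\qquad\operatorname{tr}(P_jM_j^L)\le\frac1{L|y_j|^2},\qquad v_k(G^L,\pi)\le\sum_j\frac{y_j^\top M_j^Ly_j}{|y_j|^4}.$$
As $L\to\infty$, every limit point has the form $(w_jy_jy_j^\top)_j$ with $w$ feasible for $\Theta_k$. Thus $\limsup_Lv_k(G^L,\pi)\le\Theta_k$. Theorem 4.1, (3.5) and Proposition 3.2 transfer these bounds to markets. ∎

*Proof of Lemma 5.5.* We use three classical facts.

- An $r\times n$ standard Gaussian matrix has norm larger than $\sqrt n+\sqrt r+t$ with probability at most $e^{-t^2/2}$ [7].
- An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le L^2$ and $\mathbb P(F\le\mathbb EF-t)\le e^{-t^2/(2L^2)}$ [13].
- For independent $y_j\sim\mathcal N(0,I_r/r)$ and $k/r\to\alpha$, the empirical spectral law of $\sum_{j\le k}y_jy_j^\top$ converges weakly, in probability, to a law whose support has right endpoint $(1+\sqrt\alpha)^2$ [14].

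Fix an integer $C>\alpha$, put $n=Cr$, and draw independent $y_1,\dots,y_n\sim\mathcal N(0,I_r/r)$. With probability tending to one,
$$\sum_jy_jy_j^\top\preceq(2+\sqrt C)^2I,\qquad\min_j|y_j|^2\ge\tfrac12 .$$
On this event, $\Theta_n\ge Cr/(2+\sqrt C)^2$ and every feasible weight is at most $2$.

Fix $\beta>(1+\sqrt\alpha)^{-2}$. For $w\in[0,2]^k$, put $A_w=\sum_{j\le k}w_jy_jy_j^\top$. We claim that there is $c>0$ such that, for large $r$,
$$\mathbb P(A_w\preceq I)\le e^{-cr^2}\quad\text{whenever }\sum_jw_j\ge\beta k .\tag{5.3}$$
The speed $r^2$ comes from the concentration of spectral statistics, as in Guionnet and Zeitouni [10].

To prove (5.3), let $f(x)=(\sqrt x-1)_+^2$, which is convex and nondecreasing, and put $F_w=(\operatorname{tr}f(A_w))^{1/2}$. The map $w\mapsto\mathbb E[F_w^2]$ is convex and symmetric. Averaging over permutations and using the third fact, we get
$$\mathbb E[F_w^2]\ge\mathbb E\operatorname{tr}f\Big(\beta\sum_{j\le k}y_jy_j^\top\Big)\ge c_1r$$
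for large $r$, where $c_1>0$ because $\beta(1+\sqrt\alpha)^2>1$.

Moreover, $F_w$ is the Frobenius distance from the matrix with columns $\sqrt{w_j}\,y_j$ to the unit ball of the operator norm. It is therefore $\sqrt{2/r}$-Lipschitz in the underlying standard Gaussian variables. The second fact gives $(\mathbb EF_w)^2\ge c_1r/2$ for large $r$, and then $\mathbb P(F_w=0)\le e^{-c_1r^2/8}$. This is (5.3).

Now fix $\delta>0$. If $\Theta_k\ge(\beta+\delta)k$ on the event above, round the optimal weights down to multiples of $\delta$. They remain feasible and sum to at least $\beta k$. There are at most $(1+2/\delta)^n=e^{O(r)}$ such rounded vectors. By (5.3) and a union bound, with probability tending to one,
$$\frac{\Theta_k}{\Theta_n}\le(\beta+\delta)\,\frac kr\,\Big(1+\frac2{\sqrt C}\Big)^2 .$$
It suffices to take $C$ large, $\delta$ small and $\beta$ close to $(1+\sqrt\alpha)^{-2}$. ∎

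## 6 Disclosure with General Factors

### 6.1 Statement of the Result

**Theorem 6.1.** *(i) In every market,*
$$V-V_k\le\frac{T^2\,\|G''\|_\infty\,\mathbb E|Z|^2}{8k^2}.$$

*(ii) For every $k\ge1$ and $\varepsilon>0$, there is a market with two factors, whose law is symmetric and finitely supported, such that $V>0$ and $V_k\le\varepsilon V$.*

Part (ii) uses shocks of very different sizes. Let $Y$ be a bounded centred vector with law $\pi_0$, and let $y_1,\dots,y_n\in\mathbb R^r$. For $R\ge1$, let $\xi_i$ take each of the values $\pm R^i$ with probability $R^{-2i}/2$, and the value $0$ otherwise. Take all these variables independent, and let $\pi_R$ be the law of $Y+\sum_i\xi_iy_i$.

**Lemma 6.2.** *For $G\in\mathcal C_r$ and $k\ge1$, there is a constant $C$, independent of $R$, such that*
$$\begin{aligned}
v(G,\pi_R)&\ge v(G,\pi_0)+\sum_i\max_{t\in[0,T]}y_i^\top G(t)y_i,\\
v_k(G,\pi_R)&\le v_k(G,\pi_0)+\sup_{|K|\le k}\sum_i\max_{t\in K\cup\{T\}}y_i^\top G(t)y_i+\frac CR .
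\end{aligned}$$

*Proof of Theorem 6.1.* (i) Fix a control and put $t_j=jT/k$. For $u\in(0,T/k)$, consider the scheme that discloses $\mathcal F_{t_j+u}$ at $t_j$, for $0\le j<k$. Its gain is (3.6) with $G(t)$ replaced, on $[t_j,t_{j+1}]$, by $G(t_j)$ if $t\le t_j+u$ and by $G(t_{j+1})$ otherwise. Here we use $G(T)=0$.

Averaging over $u$ replaces $G$ by its piecewise affine interpolant, which is within $(T/k)^2\|G''\|_\infty/8$ of $G$. Some $u$ does at least as well as the average. Since $\operatorname{tr}\Sigma_T\le\mathbb E|Z|^2$, the bound follows.

(ii) Take $Y=0$ and $n$ pairwise nonparallel unit vectors in $\mathbb R^2$. Define $G^L$ by (5.2), with $L$ so large that $y_i^\top G_j^Ly_i\le0$ for $i\ne j$. Then $y_i^\top G^L(t)y_i\le\chi_i(t)$, with equality on the support of $\chi_i$.

For large $R$, Lemma 6.2 gives $v(G^L,\pi_R)\ge n$ and $v_k(G^L,\pi_R)\le k+1$. Choose $n>(k+1)/\varepsilon$, and apply Theorem 4.1 and (3.5). ∎

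### 6.2 Proof of Lemma 6.2

For the first bound, run a nearly optimal scheme for $Y$, independent of the $\xi_i$. In addition, disclose each $\xi_i$ at a date that maximizes $y_i^\top G(t)y_i$. By independence the gains add, and $\mathbb E[\xi_i^2]=1$.

For the second, take a scheme with $k$ dates. Extend its probability space so that it carries $(Y,\xi)$ with $Z=Y+\sum_i\xi_iy_i$. Since $\Delta_j$ is an orthogonal projection, every bounded $X$ satisfies
$$\big|\mathbb E[\Delta_jX\,\Delta_j\xi_i]\big|=\big|\mathbb E[\xi_i\,\Delta_jX]\big|\le2\|X\|_\infty\,\mathbb E|\xi_i|=2\|X\|_\infty R^{-i}.$$
Apply this to the coordinates of $Y$ and to $X=\xi_l$ with $l<i$. It shows that all cross terms in the gain are $O(1/R)$, uniformly over schemes with $k$ dates.

The terms in $Y$ alone contribute at most $v_k(G,\pi_0)$. The terms in $\xi_i$ alone contribute $\sum_j\mathbb E[(\Delta_j\xi_i)^2]\,y_i^\top G(t_j)y_i$. These weights sum to at most one and $G(T)=0$, which gives the claim. ∎

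## 7 An Example with Two Assets

Theorem 4.1 may use many assets. The next construction does not rely on it.

**Theorem 7.1.** *There are a horizon $T$ and two assets, with loadings $e_1,e_2$, such that the following hold.*

*(i) For some nondegenerate Gaussian law, $V_2<V_3=V$.*

*(ii) Let $\varepsilon_k>0$ tend to zero. The laws for which $V-V_k>\varepsilon_kk^{-2}$ for infinitely many $k$ form a dense $G_\delta$ among the centred square integrable laws on $\mathbb R^2$, for the distance $\mathcal W_2$. For these laws, no control that uses finitely many dates is optimal.*

*Proof.* **Step 1: two gain curves.** Suppose first that $b=\phi=\phi^B=0$. Then $\dot q(t)=(\tau-t)/(2\eta)-ap/\eta$, where $p=q(\tau)=\tau^2/(4(\eta+a\tau))$. Completing squares in (3.2) gives
$$\gamma(\tau)=\frac{\tau^3}{12}\Big(\frac1{\eta^B}-\frac1\eta\Big)+\frac{a^2p^2\tau}{\eta}-\frac{a^B\eta^B}{\eta^B+a^B\tau}\Big(\frac{\tau^2}{4\eta^B}-p\Big)^2 .$$
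Take $\eta=1$, $\eta^B=2$ and $a^B=2/c$. As $a\to\infty$, this converges locally uniformly on $[0,\infty)$, and locally in $C^1$ on $(0,\infty)$, to the function $f_c$ given by
$$f_c(\tau)=\frac{\tau^3(2c-\tau)}{96(c+\tau)},\qquad f_c'(\tau)=\frac{\tau^2(2c^2-\tau^2)}{32(c+\tau)^2}.$$
Thus $f_c$ peaks at $c\sqrt2$ and is negative beyond $2c$. By analytic dependence on the parameters, $f_c$ is also such a limit of curves with $b=0$ and $\phi,\phi^B>0$.

Each of the latter curves tends to $+\infty$ as $\tau\to\infty$. Indeed, $q$ minimizes
$$\int_0^\tau\Big(\eta\dot q^2+\phi\big(q-\tfrac1{2\phi}\big)^2\Big)+aq(\tau)^2$$
among paths with $q(0)=0$. Comparison with $(t\wedge1)/(2\phi)$ bounds $\int\dot q^2$ independently of $\tau$. Testing $x=(t\wedge1)/(2\phi^B)$ in (3.2) then gives $\gamma(\tau)\ge\tau/(4\phi^B)-O(1)$.

Write $\Gamma_i=\max_{[0,7]}\gamma_i$. Among these curves, choose $\gamma_1$ close to $f_1$ on $[0,7]$. Next choose $T_1>7$ with $\gamma_1(T_1)>\Gamma_1+1$, and then $\gamma_2$ close to $f_3$ on $[0,T_1]$. Put $I_1=[1,2]$, $I_2=[4,5]$ and $I_3=[7,T_1]$. For close enough approximations:

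- (a) on $[0,7]$, each $\gamma_i$ attains its maximum only in the interior of $I_i$;
- (b) $\max_{I_3}\gamma_2<0<\min_{I_1}\gamma_2$ and $\max_{I_1}\gamma_2<\min_{I_2}\gamma_2$;
- (c) $\gamma_2'>0$ on $[1/2,3]$.

Fix $\zeta_0\in(0,1)$ such that $\gamma_1+2\zeta_0\Gamma_2<\Gamma_1$ on $[0,7]\setminus(1,2)$.

**Step 2: the horizon.** Let $0<\varepsilon<\min(1,\zeta_0|\max_{I_3}\gamma_2|)$. For $\vartheta\in[0,1]$, put
$$\lambda_1=\Gamma_1+\varepsilon\vartheta,\qquad\lambda_2=\Gamma_2+\varepsilon(1-\vartheta),\qquad P=(\lambda_1-\gamma_1)(\lambda_2-\gamma_2).$$
The difference $\min_{I_1}P-\min_{I_2}P$ is negative at $\vartheta=0$ and positive at $\vartheta=1$. Choose $\vartheta\in(0,1)$ for which the two minima have a common value $\omega^2>0$.

We have $\omega^2\le\varepsilon(\Gamma_2+1)$. By (a), $P$ is bounded below on the rest of $[0,7]$ by a positive constant independent of $\varepsilon$. For small $\varepsilon$, therefore, $P\ge\omega^2$ on $[0,7]$, strictly at both ends. Since $P(T_1)<0$, there is a first point of $I_3$ at which $P=\omega^2$. We take it as the horizon $T$.

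Both factors of $P$ are positive on $[0,T]$, so $\gamma_1<\Gamma_1+\varepsilon$ there. Let $\zeta\in J=[\zeta_0,2\zeta_0]$. By the choice of $\zeta_0$ and $\varepsilon$, the function $\gamma_1+\zeta\gamma_2$ is below $\Gamma_1$ outside $(1,2)$, while its maximum exceeds $\Gamma_1$. Hence:

- (d) for $\zeta\in J$, all maximizers of $\gamma_1+\zeta\gamma_2$ on $[0,T]$ lie in $(1,2)$.

**Step 3: three dates.** Put
$$\Lambda=\begin{pmatrix}\lambda_1&-\omega\\-\omega&\lambda_2\end{pmatrix},\qquad G(t)=\operatorname{diag}\big(\gamma_1(T-t),\gamma_2(T-t)\big).$$
Then $\Lambda\succ0$ and $\Lambda-G(t)\succeq0$. The determinant of $\Lambda-G(t)$ is $P(T-t)-\omega^2$. By analyticity, it vanishes on a finite set $K_0$. For $t\in K_0$, the kernel is spanned by $z_t=(\lambda_2-\gamma_2(T-t),\omega)$.

Each of $I_1,I_2,I_3$ contains a zero of $P-\omega^2$. By (b), the three corresponding vectors are pairwise nonparallel, so their matrices $z_tz_t^\top$ are linearly independent. Choose a positive combination $\Sigma$ of these three matrices that lies in none of the finitely many subspaces spanned by two matrices $z_tz_t^\top$, $t\in K_0$. Then $\Sigma\succ0$.

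For any family feasible in (5.1),
$$\operatorname{tr}(\Lambda\Sigma)-\sum_j\operatorname{tr}(G(t_j)M_j)=\operatorname{tr}\Big(\Lambda\big(\Sigma-\sum_jM_j\big)\Big)+\sum_j\operatorname{tr}\big((\Lambda-G(t_j))M_j\big)\ge0 .$$
Equality holds exactly when $\sum_jM_j=\Sigma$ and each nonzero $M_j$ is a multiple of $z_{t_j}z_{t_j}^\top$ with $t_j\in K_0$. Three dates achieve this and two cannot. Since the maximum in (5.1) is attained, $v_2<v_3$.

Now give both assets a small positive impact. This strict inequality and properties (c) and (d) persist. Theorem 5.1(i), after a linear change of factors, gives $V_3=V$. This proves (i). From now on, $\gamma_1$ and $\gamma_2$ denote the perturbed curves.

**Step 4: one date cannot serve two directions.** Put $\varphi_\zeta=\gamma_1+\zeta\gamma_2$ and $\Psi(\zeta)=\max_{[0,T]}\varphi_\zeta$. Let $\zeta\pm s\in J$ with $s>0$, and let $\tau^*\in(1,2)$ maximize $\varphi_\zeta$. For $0<\kappa\le1$, testing $\varphi_{\zeta\pm s}$ at $\tau^*\pm\kappa s$ gives
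$$\Psi(\zeta+s)+\Psi(\zeta-s)-2\Psi(\zeta)\ge2\kappa s^2\min_{[1/2,3]}\gamma_2'-\kappa^2s^2\|\varphi_\zeta''\|_\infty .$$
Fix $\kappa$ small. Since $\varphi_{\zeta+s}+\varphi_{\zeta-s}\le2\Psi(\zeta)$, we obtain $c_1>0$ such that
$$\big(\Psi(\zeta)-\varphi_\zeta(\tau)\big)+\big(\Psi(\zeta')-\varphi_{\zeta'}(\tau)\big)\ge c_1(\zeta-\zeta')^2\tag{7.1}$$
for all $\zeta,\zeta'\in J$ and $\tau\in[0,T]$.

**Step 5: generic laws.** Fix a bounded centred law $\pi_0$, a number $\delta>0$ and an integer $k\ge1$. Take $n=4k$ equally spaced points $\zeta_i$ of $J$, including its endpoints, and put $y_i=\delta n^{-1/2}(1,\sqrt{\zeta_i})$. Then $y_i^\top G(t)y_i=\delta^2\varphi_{\zeta_i}(T-t)/n$.

Given $K$ with $|K|\le k$, assign each $i$ to its best date in $K\cup\{T\}$, and pair indices assigned to the same date. At most $k+1$ indices remain unpaired, so there are at least $k$ disjoint pairs. By (7.1),
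$$\sum_i\Big(\max_{t\in[0,T]}y_i^\top G(t)y_i-\max_{t\in K\cup\{T\}}y_i^\top G(t)y_i\Big)\ge\frac{\delta^2}{4k}\cdot k\,c_1\Big(\frac{\zeta_0}{4k}\Big)^2=\frac{c_2\delta^2}{k^2},$$
where $c_2=c_1\zeta_0^2/64$. For large $R$, Lemma 6.2 shows that $V-V_k\ge c_2\delta^2/(2k^2)$ under $\pi_R$. Also $\mathcal W_2(\pi_R,\pi_0)\le2\delta$.

Let $U_m$ be the set of laws for which $V-V_k>\varepsilon_kk^{-2}$ for some $k\ge m$. It is open by (3.5). It is dense, because bounded centred laws are dense and we may choose $k\ge m$ with $\varepsilon_k<c_2\delta^2/2$. The space of laws is complete, so Baire's theorem shows that $\bigcap_mU_m$ is a dense $G_\delta$. On this set, $V_k<V$ for every $k$, since $V_k$ is nondecreasing. ∎

## 8 Conclusion

With $r$ Gaussian factors, the single critical time of [3] must in the worst case be replaced by $r(r+1)/2$ dates. One date per factor guarantees a quarter of the value of information, and asymptotically no more. Without an assumption on the law, two factors already rule out any guarantee that is uniform over markets. None of these examples needs cross-impact or joint inventory penalties.

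Our lower bounds concern the mean field game and dates fixed in advance. They do not bound the number of announcements along a path when the dates may depend on the drift. For $r\ge3$, we also leave open how few assets suffice to force $r(r+1)/2$ dates.
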